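\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weight Decay and Model Order in Nonnegative Matrix Factorization: Recovery of Random Factors and Failure at Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization is often run with more columns than the data require and with a squared Frobenius penalty, or weight decay, on both factors. We ask whether the global minimizers still reveal the true components and their number. For random factors they do. Suppose that each factor of an $n\times m$ matrix has i.i.d.\ nonnegative subgaussian entries, with an atom at zero and unbounded support, and that the two laws have the same first two moments. If the order is at most $\min(n,m)/\log^8\min(n,m)$, then with probability tending to one every minimum-norm nonnegative factorization consists of the true components, possibly repeated. This holds for every upper bound on the order and for arbitrary positive component strengths. The recovery is stable when the decay parameter exceeds a constant times the spectral norm of the noise. For general data the conclusion fails as badly as possible. We construct matrices of nonnegative rank three whose minimum-norm factorizations need at least $(n-8)(m-8)/16$ distinct components, while $nm$ always suffice. For related matrices of nonnegative rank at most four, the penalized problem returns as many components as it is given columns, up to the same number. These results concern optimal and near-optimal points. We do not give an efficient algorithm for finding them.
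\end{abstract}

\begin{IEEEkeywords}
dual certificate, identifiability, model-order selection, nonnegative matrix factorization, nonnegative nuclear norm, weight decay
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{onnegative} matrix factorization (NMF) approximates $X\in\R^{n\times m}$ by $UV^\top$ with $U\in\R_+^{n\times r}$ and $V\in\R_+^{m\times r}$. Its rank-one terms are read as sources, spectra or parts \cite{gillis}. This reading requires the terms to be determined by the data. Separability and sufficient scattering give such guarantees \cite{donoho,huang,fu}, as do their refinements based on rigidity and on volume \cite{krone,vuthanh}. These guarantees take $r$ to be the true model order.

In applications one usually has only an upper bound on the order. A single spare column already admits unwanted exact factorizations. For nonnegative vectors $a_1,a_2,b_1,b_2$ and the entrywise minimum $w=\min(a_1,a_2)$,
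\[
a_1b_1^\top+a_2b_2^\top=(a_1-w)b_1^\top+(a_2-w)b_2^\top+w(b_1+b_2)^\top .
\]
The choice among such factorizations is left to a penalty. Relevance determination \cite{tan}, volume penalties \cite{leplat} and ridge penalties \cite{cohenleplat} have all been observed to switch off spare columns.

He and Gu \cite{hegu} combine weight decay with a count of the active columns. They minimize
\begin{equation}\label{eq:model}
\Phi_{\lambda,\mu}(U,V)=F_\mu(U,V)+\lambda\big(\|U\|_{2,0}+\|V\|_{2,0}\big)
\end{equation}
over $U,V\ge0$ with $r$ columns, where
\[
F_\mu(U,V)=\tfrac12\|X-UV^\top\|_F^2+\tfrac\mu2\big(\|U\|_F^2+\|V\|_F^2\big).
\]
They show that the number of active columns of a global minimizer equals the nonnegative rank of its product when $\lambda/\mu$ is large enough \cite[Prop.~2]{hegu}. They also recover the order of a signal whose rank and nonnegative rank agree, provided that the noise $N$ has small Frobenius norm and $\lambda$ lies in a window above $\|N\|_F^2/2$ \cite[Prop.~4]{hegu}. Both results rely on the counting term. Neither identifies the components, and neither covers the start of the regularization path, where $\lambda$ is small and weight decay acts alone.

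We study that regime. For noiseless data, $\lambda=0$ and $\mu\downarrow0$, the model becomes
\begin{equation}\label{eq:minnorm}
\min_{U,V\ge0}\ \tfrac12\big(\|U\|_F^2+\|V\|_F^2\big)\quad\text{subject to}\quad UV^\top=X .
\end{equation}
Without the sign constraints, its value is the nuclear norm \cite{srebro}. Then $\rank(X)$ columns suffice, and they are determined only up to rotation. With the sign constraints and enough columns, its value is the nonnegative nuclear norm, which Fawzi and Parrilo use to bound the nonnegative rank from below \cite{fawzi}. The convexity of such problems at large width, and the bound $nm$ on the width that is needed, are known \cite{bach,haeffele}. The closest recovery results known to us concern energy-minimizing linear autoencoders in which only the code is nonnegative \cite{whittington,dorrell}. We know of no earlier recovery theorem for \eqref{eq:minnorm} with random factors and an arbitrary upper bound $r$.

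Our contributions are as follows.
\begin{enumerate}
\item \textbf{A recovery condition that does not involve $r$:} We give a deterministic condition, checked on each factor separately, under which \eqref{eq:minnorm} returns the true components for every $r$ at least the true order. It also yields error bounds for \eqref{eq:model} when $\mu$ dominates the spectral norm of the noise (Theorem~\ref{thm:det}).

\item \textbf{Random factors of nearly full order:} The condition holds with probability tending to one for i.i.d.\ subgaussian factors with an atom at zero, unbounded support and matching first two moments. The order may be as large as $\min(n,m)/\log^8\min(n,m)$ (Theorem~\ref{thm:random}). The rectified Gaussian factors simulated in \cite{hegu} have such a law.

\item \textbf{Maximal failure at order three:} There are matrices of nonnegative rank three for which the minimum norm is attained only with $\Omega(nm)$ components. For related matrices of nonnegative rank at most four, and small $\lambda$, the global minimizers of \eqref{eq:model} use every column offered, up to order $nm$ (Theorem~\ref{thm:fail}).
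\end{enumerate}

The stability argument follows the use of dual certificates in super-resolution \cite{candes}. Part of the probabilistic construction adapts the golfing scheme of Gross \cite{gross}.

Section~II collects definitions and tools. Section~III gives the deterministic theory, Section~IV treats random factors, and Section~V constructs the failing examples. Section~VI concludes. The proofs are in the appendices.

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\|\cdot\|_{2,0}$ counts nonzero columns. The nonnegative rank is $\rank_+$. The all-ones vector is $\one$, $J=\one\one^\top$, and $e_l$ is the $l$th coordinate vector. The maps $[z]_+=\max(z,0)$ and $[z]_-=[-z]_+$ and the product $\odot$ act entrywise. The number of columns $r$ is called the width, and $k$ is the true order. Constants $C$ may change from line to line and never depend on $n,m,k$ or $r$.

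\section{Preliminaries}

\noindent\textbf{Terms and Components.}
Let $u_j,v_j$ be the columns of $U,V$. A nonzero term $u_jv_j^\top$ has \emph{weight} $s_j=\|u_j\|\|v_j\|$ and \emph{direction} $(\hat u_j,\hat v_j)=(u_j/\|u_j\|,v_j/\|v_j\|)$. Distances between directions are Euclidean distances in $\R^{n+m}$. The \emph{number of components} of $(U,V)$ is the number of distinct directions. Terms with the same direction can be merged into one pair of columns of equal norms without increasing $F_\mu$.

\noindent\textbf{Nonnegative Nuclear Norm and Certificates.}
For $X\ge0$, let $\nu_+(X)$ be the infimum of \eqref{eq:minnorm} over all widths. A factorization attaining it is called \emph{minimum-norm}. By Carath\'eodory's theorem, one exists with at most $nm$ terms. A matrix $Z$ is a \emph{certificate} if $u^\top Zv\le\|u\|\|v\|$ for all $u,v\ge0$. In that case
\begin{equation}\label{eq:weak}
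\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big)\ge\sum_js_j\ge\langle Z,UV^\top\rangle .
\end{equation}
The second inequality is tight exactly when $\hat u_j^\top Z\hat v_j=1$ for every nonzero term.

\noindent\textbf{Probabilistic Tools.}
We use the standard properties of the subgaussian norm $\|\cdot\|_{\psi_2}$ \cite[Ch.~2]{vershynin} and two further facts. First, for $n$ i.i.d.\ samples and a class of sets of VC dimension $d\ge1$, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{d/n}$ \cite[Thm.~8.3.23]{vershynin}. Second, if $S=\sum_iS_i$ is a sum of independent centered $k\times k$ random matrices, then \cite[Thm.~I]{tropp}
\begin{multline}\label{eq:tropp}
\E\|S\|_2^2\le C\log(2k)\max\big(\|\E SS^\top\|_2,\|\E S^\top S\|_2\big)\\
+C\log^2(2k)\,\E\max_i\|S_i\|_2^2 .
\end{multline}

\section{Structural Properties of Minimum-Norm Factorizations}

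Let $A\in\R_+^{n\times k}$ and $B\in\R_+^{m\times k}$ have unit columns $a_l$ and $b_l$. The signal is
\begin{equation}\label{eq:signal}
X^*=\sum_{l=1}^k\gamma_la_lb_l^\top,\qquad\gamma_l>0 .
\end{equation}
Our condition asks for a linear map that shortens every nonnegative vector except the multiples of the true columns.

\begin{definition}\label{def:cert}
Let $\kappa\ge1$, and let $\xi_1,\dots,\xi_k\in\R^k$ be unit vectors at pairwise distance at least $1/\kappa$. The factor $A$ is \emph{$(\xi,\kappa)$-certified} if its smallest singular value $\sigma_k(A)$ is at least $1/\kappa$ and there is $T\in\R^{k\times n}$ with $\|T\|_2\le\kappa$, $Ta_l=\xi_l$ for all $l$, and
\[
1-\|Tu\|^2\ge\kappa^{-1}\min_l\|u-a_l\|^2
\]
for every unit vector $u\ge0$.
\end{definition}

For a factorization $(U,V)$, assign each nonzero term to a true direction $(a_l,b_l)$ nearest to its own. Let $\varepsilon_j$ be the distance between the two. Let $\hat\gamma_l$ be the total weight assigned to $l$.

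\begin{theorem}[Recovery from Any Upper Bound]\label{thm:det}
Suppose that $A$ and $B$ are both $(\xi,\kappa)$-certified, with the same $\xi$. There is a constant $C$, depending only on $\kappa$, such that the following hold for all $\gamma_l>0$ and every width $r\ge k$.
\begin{itemize}
\item[(i)] For $X=X^*$, every solution of \eqref{eq:minnorm} has $\varepsilon_j=0$ for all nonzero terms and $\hat\gamma_l=\gamma_l$ for all $l$. In particular, it has exactly $k$ components.
\item[(ii)] Let $X=X^*+N$, $\lambda\ge0$, $\mu>0$ and $\mu\ge C\|N\|_2$. Let $U,V\ge0$ satisfy
\begin{equation}\label{eq:energy}
\Phi_{\lambda,\mu}(U,V)\le\tfrac12\|N\|_F^2+\mu\sum_l\gamma_l+2\lambda k,
\end{equation}
as every global minimizer does. With $\mathcal E=k(\mu+\lambda/\mu)$,
\begin{equation}\label{eq:stable}
\|UV^\top-X^*\|_F^2\le C\mu\mathcal E,\qquad\sum_js_j\varepsilon_j^2\le C\mathcal E .
\end{equation}
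Moreover, for every set $I\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq:weights}
\sum_{l\in I}|\hat\gamma_l-\gamma_l|\le C\mathcal E+C\Big(\mathcal E\sum_{l\in I}\gamma_l\Big)^{1/2}.
\end{equation}
\end{itemize}
\end{theorem}

The order can therefore be read from a noisy solution even when $\lambda=0$.

\begin{corollary}\label{cor:count}
In the setting of Theorem~\ref{thm:det}(ii), let $\zeta=1/(5\kappa)$ and $C'\mathcal E\le\tau\le\frac12\min_l\gamma_l$, where $C'$ is a large enough constant depending only on $\kappa$. Keep a term if the terms within distance $\zeta$ of it have total weight at least $\tau$. Join kept terms that are within distance $4\zeta$. This produces exactly $k$ groups, each within distance $2\zeta$ of a different true direction.
\end{corollary}

The proofs are given in Appendix~\ref{app:det}.

When $A^\top A=B^\top B$, the usual certificate for the nuclear norm comes from $T=(A^\top A)^{-1/2}A^\top$. This map preserves the length of every vector in the column space, so it does not single out the true columns. Random factors are also not exactly balanced. We resolve both difficulties by sending the columns to vectors $\xi_l$ that are slightly less correlated than the columns themselves.

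Fix $\rho\in(0,1)$ and a small $t>0$, and put
\begin{gather*}
G=(1-\rho)I+\rho J,\qquad K=G-t(J-I),\\
|c|^2=c^\top Gc=(1-\rho)\|c\|^2+\rho(\one^\top c)^2 .
\end{gather*}
Let $O_l$ be the set of zero coordinates of $a_l$. Consider the following conditions, with positive parameters $\delta,\kappa_0,\varrho,\eta$.
\begin{itemize}
\item[(A1)] $\big|\|Ac\|^2-|c|^2\big|\le\delta|c|^2$ for all $c$.
\item[(A2)] $\sum_{i\in O_l}|(Ac)_i|\ge\sqrt n\,|c|/\kappa_0$ whenever $c_l=0$.
\item[(A3)] If $|c|=1$ and $\min_l|c-e_l|\ge\varrho$, then $(\one^\top c)^2-\|c\|^2\ge\eta$ or $\|[Ac]_-\|\ge\eta$.
\item[(A4)] There is $P\in\R^{n\times k}$ with $A^\top(A-P)=K$ and $\|Pc\|\le\kappa_0t|c|$ for all $c$. Its $l$th column vanishes off $O_l$ and is at least $t/(\kappa_0\sqrt n)$ on $O_l$.
\end{itemize}
Condition (A3) is a quantitative relative of sufficient scattering \cite{huang}. In (A4), the matrix $P$ holds the multipliers of the sign constraints.

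\begin{proposition}[Sufficient Conditions for Certification]\label{prop:suff}
Given $\rho$ and $\kappa_0\ge1$, there is $\varrho>0$ with the following property. For every $\eta\in(0,1)$ and all sufficiently small $t>0$, there are $\delta>0$ and $\kappa$ such that (A1)--(A4) imply that $A$ is $(\xi,\kappa)$-certified with $\xi_l=K^{1/2}e_l$. None of these constants depends on $n$ or $k$.
\end{proposition}

The proof is given in Appendix~\ref{app:suff}.

\section{Recovery of Random Factors}

Call the law of a nonnegative random variable $x$ \emph{admissible} if it is subgaussian, has unbounded support, and satisfies $\E x^2=1$ and $\Pr(x=0)>0$. Its parameter is $\rho=(\E x)^2\in(0,1)$. The second moment is only a normalization. For example, $\sqrt2[g]_+$ with $g$ standard Gaussian is admissible, with $\rho=1/\pi$.

\begin{theorem}[Exact and Stable Recovery]\label{thm:random}
Fix two admissible laws with the same $\rho$. Let $A^0\in\R_+^{n\times k}$ have i.i.d.\ entries from the first and $B^0\in\R_+^{m\times k}$ i.i.d.\ entries from the second. Obtain $A$ and $B$ by normalizing their columns. Put $n_*=\min(n,m)\ge2$ and assume
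\[
k\le n_*/\log^8n_* .
\]
There are constants $\kappa$ and $C$, depending only on the two laws, such that $A$ and $B$ are $(\xi,\kappa)$-certified with a common $\xi$, with probability at least $1-C/\log n_*$. On this event, Theorem~\ref{thm:det} and Corollary~\ref{cor:count} hold simultaneously for all $\gamma_l>0$ and all $r\ge k$.
\end{theorem}

The proof is given in Appendix~\ref{app:random}. It does not require $A^0$ and $B^0$ to be independent of each other.

\begin{remark}
{\bf(a)} On the event of the theorem, $k=\rank(X^*)=\rank_+(X^*)$. A nonnegative rank cannot exceed $n_*$, so the range of $k$ is optimal up to the logarithmic factor.

{\bf(b)} Zeros are needed. If $k\ge2$ and both factors are entrywise positive, a small rotation of their columns preserves the product, the norm and the signs.

{\bf(c)} Let $m=n$ and $\gamma_l\asymp n$, as for $X^*=A^0(B^0)^\top$. Let $N$ have i.i.d.\ Gaussian entries of variance $\sigma^2$, and take $\lambda=0$ and $\mu$ a large multiple of $\sigma\sqrt n$. Then $\sum_js_j\varepsilon_j^2/\sum_l\gamma_l=O(\sigma/\sqrt n)$. Corollary~\ref{cor:count} applies when $\sigma$ is below a small multiple of $\sqrt n/k$. For $k\ge2$, the Frobenius noise condition of \cite[Prop.~4]{hegu} requires $\sigma=O(1)$ in this setting.
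\end{remark}

\section{Failure at Order Three}

Without sign constraints, the minimum norm is attained with $\rank(X)$ columns. Its nonnegative counterpart admits no bound in terms of the order.

\begin{theorem}[Quadratically Many Components]\label{thm:fail}
There is an absolute constant $\mu_0>0$ with the following property. For all $n,m\ge9$ there are $Y\in\R_+^{n\times m}$ and $Z\in\R^{n\times m}$ with
\[
\rank(Y)=\rank_+(Y)=3,\qquad4\le\|Y\|_F\le16,
\]
such that the following hold with $r_0=(n-8)(m-8)/16$.
\begin{itemize}
\item[(i)] Every minimum-norm nonnegative factorization of $Y$ has at least $r_0$ components.
\item[(ii)] For $0<\mu\le\mu_0$, the matrix $X=Y+\mu Z$ is nonnegative and $\rank_+(X)\le4$. For each width $r\le r_0$ and all sufficiently small $\lambda\ge0$, every global minimizer of \eqref{eq:model} has exactly $r$ components.
\item[(iii)] For the same $X$, each width $r\ge nm$ and all sufficiently small $\lambda\ge0$, every global minimizer of \eqref{eq:model} has product $Y$ and at least $r_0$ components.
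\end{itemize}
The range of $\lambda$ may depend on $n,m,\mu$ and $r$.
\end{theorem}

Part (i) shows that the general bound $nm$ has the right order already at nonnegative rank three. In part (ii), the returned order is simply the upper bound supplied by the user. Part (iii) shows that the conclusion of \cite[Prop.~2]{hegu} can fail by a factor of order $nm$ when its hypothesis on $\lambda/\mu$ is dropped.

The construction uses a family of terms whose left vectors sample a hinge function with its kink at $w_1$, and whose right vectors sample one with its kink at $w_2$. Averaging over independent $w_1$ and $w_2$ gives a matrix that has rank one after one row and one column are deleted. A certificate forces every minimum-norm factorization to stay within the hinge family. Such a factorization must then place kinks throughout a two-dimensional grid. The proof is given in Appendix~\ref{app:fail}.

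\section{Conclusions}

We determined how weight decay treats an overestimated order in two settings. For admissible random factors with equal $\rho$, it identifies the components from any upper bound, for orders within a logarithmic factor of the largest possible. For certain matrices of order three, it requires a number of components proportional to the number of entries. A column count such as that of \cite{hegu} is thus not needed to identify the components in the first setting, whereas weight decay cannot replace it in general.

Several questions remain. Our random theorem assumes equal $\rho$ and has unspecified constants, so it does not cover dense spectra paired with sparse abundances, or any particular finite size. We have not determined the worst case at order two. Finally, NMF can have spurious local minima even when overparameterized \cite{zhang}, and we do not prove that a local method reaches the level \eqref{eq:energy}.

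\appendices

\section{Proofs of the Deterministic Recovery Results}\label{app:det}

Constants in this appendix depend only on $\kappa$.

\begin{lemma}\label{lem:Z}
Let $T_A,T_B$ be the maps of Definition~\ref{def:cert}, and let $Z=T_A^\top T_B$. Then $\|Z\|_F\le\kappa^2\sqrt k$ and $a_l^\top Zb_l=1$. For unit vectors $u,v\ge0$,
\[
1-u^\top Zv\ge C^{-1}\min_l\big(\|u-a_l\|^2+\|v-b_l\|^2\big).
\]
\end{lemma}

\begin{proof}
The first two claims follow from $\rank Z\le k$ and $\|\xi_l\|=1$. Put $g=1-u^\top Zv$. Then
\[
2g=(1-\|T_Au\|^2)+(1-\|T_Bv\|^2)+\|T_Au-T_Bv\|^2,
\]
and all three summands are nonnegative. Let $a_l$ be nearest to $u$ and $b_{l'}$ nearest to $v$. If $l=l'$, the claim follows from Definition~\ref{def:cert}. Otherwise,
\begin{align*}
\kappa^{-1}&\le\|\xi_l-\xi_{l'}\|\\
&\le\|T_Au-T_Bv\|+\kappa\|u-a_l\|+\kappa\|v-b_{l'}\|\le C\sqrt g .
\end{align*}
This suffices, because the minimum in the claim is at most $4$.
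\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\Gamma=\sum_l\gamma_l=\langle Z,X^*\rangle$. The columns $\sqrt{\gamma_l}a_l$ and $\sqrt{\gamma_l}b_l$, padded with zeros, are feasible for \eqref{eq:minnorm} with value $\Gamma$. By \eqref{eq:weak} and Lemma~\ref{lem:Z}, every solution has all $\varepsilon_j=0$. Since the matrices $a_lb_l^\top$ are linearly independent, $\hat\gamma_l=\gamma_l$. This proves (i).

For (ii), the right side of \eqref{eq:energy} is the objective at these same columns. Write $\Delta=UV^\top-X^*$ and $S=\sum_js_j\varepsilon_j^2$. Lemma~\ref{lem:Z} gives
\[
\sum_js_j-\Gamma\ge\langle Z,\Delta\rangle+S/C .
\]
Hence \eqref{eq:energy} implies
\begin{equation}\label{eq:basic}
\tfrac12\|\Delta\|_F^2+\mu S/C\le\langle N,\Delta\rangle-\mu\langle Z,\Delta\rangle+2\lambda k .
\end{equation}
Let $\Pi_A,\Pi_B$ project onto the orthogonal complements of the column spaces of $A,B$. Then
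\[
\|\Pi_A\Delta\Pi_B\|_*\le\sum_js_j\|\Pi_A\hat u_j\|\|\Pi_B\hat v_j\|\le S .
\]
The remaining part of $\Delta$ has rank at most $2k$ and Frobenius norm at most $\|\Delta\|_F$. Therefore
\[
\langle N,\Delta\rangle\le\|N\|_2\big(\sqrt{2k}\|\Delta\|_F+S\big).
\]
When $\mu/\|N\|_2$ is large enough, the left side of \eqref{eq:basic} absorbs $\|N\|_2S$. We obtain
\[
\|\Delta\|_F^2+\mu S\le C\mu\sqrt k\|\Delta\|_F+C\lambda k,
\]
which gives \eqref{eq:stable}. It also gives $\sqrt k\|\Delta\|_F\le C\mathcal E$.

For \eqref{eq:weights}, let $\phi_l$ be the sign of $\hat\gamma_l-\gamma_l$ for $l\in I$, and $0$ otherwise. With $A^+,B^+$ the pseudoinverses, set $W=(A^+)^\top\diag(\phi)B^+$. Then $\langle W,X^*\rangle=\sum_l\phi_l\gamma_l$ and $|\langle W,\Delta\rangle|\le C\mathcal E$. If term $j$ is assigned to $l$, both $A^+\hat u_j$ and $B^+\hat v_j$ are within $\kappa\varepsilon_j$ of $e_l$. Thus
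\[
|\hat u_j^\top W\hat v_j-\phi_l|\le C\big(|\phi_l|\varepsilon_j+\varepsilon_j^2\big).
\]
Multiply by $s_j$, sum, and apply Cauchy--Schwarz. This yields
\[
\sum_{l\in I}|\hat\gamma_l-\gamma_l|\le C\mathcal E+C\Big(\mathcal E\sum_{l\in I}\hat\gamma_l\Big)^{1/2}.
\]
Substituting $\hat\gamma_l\le\gamma_l+|\hat\gamma_l-\gamma_l|$ and solving the resulting quadratic inequality proves \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
By \eqref{eq:stable}, the terms with $\varepsilon_j>\zeta/2$ have total weight at most $4C\mathcal E/\zeta^2$. This is less than $\tau/2$ for large $C'$. Hence no term with $\varepsilon_j>2\zeta$ is kept. By \eqref{eq:weights} with $I=\{l\}$, we have $\hat\gamma_l\ge\frac34\gamma_l\ge\frac32\tau$ for large $C'$. The terms within $\zeta/2$ of $(a_l,b_l)$ therefore weigh at least $\tau$, and all of them are kept. Finally, the bounds on $\sigma_k(A)$ and $\sigma_k(B)$ place distinct true directions at distance at least $2/\kappa=10\zeta$. Two kept terms are thus within $4\zeta$ exactly when they are assigned to the same $l$.
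\end{proof}

\section{Proof of Proposition~\ref{prop:suff}}\label{app:suff}

\begin{proof}
Take $\delta\le1/2$ and $t\le\min(\rho/2,1-\rho)$, so that $G/2\preceq K\preceq2G$. Set $T=K^{-1/2}(A-P)^\top$. By (A1) and (A4), $\|T\|_2\le C$, $\sigma_k(A)^2\ge(1-\rho)/2$ and $Ta_l=K^{1/2}e_l=\xi_l$. The $\xi_l$ are unit vectors at squared distance $2(1-\rho+t)$ from one another.

It remains to bound $Q(u)=\|u\|^2-\|Tu\|^2$ from below by a constant times the squared distance from $u\ge0$ to the nearest ray $\R_+a_l$. This suffices, since for unit $u\ge0$ that squared distance is $1-(a_l^\top u)^2\ge\|u-a_l\|^2/2$.

Write $u=Ac+z$ with $A^\top z=0$. Then $(A-P)^\top u=Kc-P^\top z$, so
\[
Q(u)=c^\top(A^\top A-K)c+2z^\top Pc+\|z\|^2-\|K^{-1/2}P^\top z\|^2 .
\]
The last term is at most $2\kappa_0^2t^2\|z\|^2$. For small $t$,
\begin{equation}\label{eq:Q}
Q(u)\ge\tfrac34\|z\|^2+c^\top(A^\top A-K)c+2z^\top Pc .
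\end{equation}
The case $c=0$ is immediate. By homogeneity, assume $|c|=1$.

\emph{Case 1: $|c-e_l|<\varrho$ for some $l$.} For small $\varrho$ we may rescale $u$ so that $c=e_l+g$, with $g_l=0$ and $|g|\le C\varrho$. Here $C$ depends only on $\rho$. Fix $\varrho$ so that
\[
\vartheta:=\kappa_0^2(\kappa_0+1)|g|\le1 .
\]
The matrix $A^\top A-K=A^\top P$ is symmetric with zero diagonal. If $p_l$ is the $l$th column of $P$, the last two terms of \eqref{eq:Q} therefore add up to
\begin{equation}\label{eq:near}
2p_l^\top u+(Ag)^\top Pg+2z^\top Pg .
\end{equation}
Put $\ell=n^{-1/2}\sum_{i\in O_l}u_i$. Then $p_l^\top u\ge t\ell/\kappa_0$. On $O_l$ we have $u=Ag+z$, so (A2) gives $\ell\ge|g|/\kappa_0-\|z\|$. Since also $\ell\ge0$,
\[
\ell\ge\vartheta\ell\ge\vartheta\big(|g|/\kappa_0-\|z\|\big).
\]
Moreover, $|(Ag)^\top Pg|\le2\kappa_0t|g|^2$ and $|z^\top Pg|\le\kappa_0t|g|\|z\|$. Thus \eqref{eq:near} is at least $2t|g|^2-Ct|g|\|z\|$. For small $t$,
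\[
Q(u)\ge\tfrac12\|z\|^2+t|g|^2\ge\tfrac t2\|u-a_l\|^2 .
\]

\emph{Case 2: $|c-e_l|\ge\varrho$ for all $l$.} Use $A^\top A-K=(A^\top A-G)+t(J-I)$ and $2|z^\top Pc|\le\frac14\|z\|^2+4\kappa_0^2t^2$ in \eqref{eq:Q}. This gives
\[
Q(u)\ge\tfrac12\|z\|^2+t\big((\one^\top c)^2-\|c\|^2\big)-\delta-4\kappa_0^2t^2 .
\]
Since $u\ge0$, we have $\|z\|\ge\|[Ac]_-\|$. By (A3), either the bracket is at least $\eta$ or $\|z\|\ge\eta$. The bracket is always at least $-1/(1-\rho)$. Choose $t$ small and then $\delta\le t\eta/4$. In both alternatives,
\[
Q(u)\ge\tfrac14\|z\|^2+\tfrac12t\eta\ge\tfrac14t\eta\|u\|^2,
\]
where we used $\|u\|^2\le2+\|z\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

We verify (A1)--(A4) for $A$, with $\kappa_0$ depending only on its law. For any fixed $\varrho$, we find $\eta$ depending only on the law and $\varrho$. The parameters $t$ and $\delta$ may be arbitrary small constants. The same argument applies to $B$. Since $G$ is common to both factors, a common $t$ gives a common $\xi$, and Proposition~\ref{prop:suff} completes the proof.

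We may assume that $n_*$ is large, so that $k\le n/\log^8n$. ``With high probability'' means with probability at least $1-C/\log n$, where this $C$ may also depend on $\varrho,t,\delta$.

\subsection{Notation and a Sampling Bound}

Let $x_1,\dots,x_n\in\R^k$ be the rows of $A^0$, and let $x$ be a generic row. Let $\omega\in\{0,1\}^k$ indicate the zero coordinates of $x$, and let $\theta$ be the probability of a zero. We write $x(l)$ for the $l$th coordinate of $x$. Independence of the coordinates gives
\[
\E(c^\top x)^2=|c|^2,\qquad\|c^\top x\|_{\psi_2}+\|c^\top\omega\|_{\psi_2}\le C|c| .
\]
Put $\hat A=A^0/\sqrt n$. Let $d$ be the vector of its column norms, $D=\diag(d)$ and $q=d\odot d$. Thus $A=\hat AD^{-1}$. For a $k\times k$ matrix, write
\[
\|M\|_G=\|G^{-1/2}MG^{-1/2}\|_2 .
\]
We often use $\|G^{-1}\|_2\le C$, $\|G^{-1/2}\one\|\le C$ and $|e_l|=1$.

\begin{lemma}\label{lem:sample}
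Let $(z,y)$ be a random pair in $\R^k\times\R^k$ with $\|\E zz^\top\|_2,\|\E yy^\top\|_2\le1$. Suppose that $\|z\|$ and $\|y\|$ have subgaussian norm at most $\sqrt k$. For $k\le n'\le n$ and independent copies $(z_i,y_i)$,
\[
\E\Big\|\frac1{n'}\sum_{i=1}^{n'}z_iy_i^\top-\E zy^\top\Big\|_2^2\le\frac{Ck\log^4n}{n'} .
\]
\end{lemma}

\begin{proof}
Split according to whether $\|y\|^2\le Ck\log n$. The complementary event has probability at most $n^{-4}$. By Cauchy--Schwarz, $\|\E\|y\|^2zz^\top\|_2\le Ck\log n$. The same holds with $z,y$ exchanged. Also $\E\max_i\|z_i\|^2\|y_i\|^2\le Ck^2\log^2n$. Now apply \eqref{eq:tropp}.
\end{proof}

\subsection{Conditions (A1)--(A3)}

Lemma~\ref{lem:sample} applies, after constant rescaling, to $G^{-1/2}x$ and $G^{-1/2}\omega$. With high probability, $\|\hat A^\top\hat A-G\|_G$ is below any prescribed constant. Likewise, the matrix $\Omega$ with rows $\omega_i^\top$ satisfies $\|\Omega c\|\le C\sqrt n|c|$ for all $c$. Next,
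\[
\E\|d-\one\|^2\le\E\|q-\one\|^2\le Ck/n .
\]
When $\|d-\one\|\le1/2$,
\begin{equation}\label{eq:D}
|D^{-1}c-c|\le\|D^{-1}c-c\|_1\le C\|d-\one\|\,|c| .
\end{equation}
This proves (A1).

If $c_l=0$ and $|c|=1$, then $c^\top x$ is independent of $x(l)$. The Paley--Zygmund inequality gives
\[
\Pr\big(x(l)=0,\ |c^\top x|\ge\tfrac12\big)\ge1/C .
\]
These events are Boolean combinations of four halfspaces, so their class has VC dimension $O(k)$. With high probability,
\begin{equation}\label{eq:l1}
\frac1n\sum_{i\in O_l}|c^\top x_i|\ge|c|/C\qquad\text{whenever }c_l=0 .
\end{equation}
Together with \eqref{eq:D}, this proves (A2).

\begin{lemma}\label{lem:pop}
For each $\varrho>0$ there is $\eta_0\in(0,1)$, independent of $k$, with the following property. If $|c|=1$, $\min_l|c-e_l|\ge\varrho$ and $(\one^\top c)^2-\|c\|^2\le\eta_0$, then $\Pr(c^\top x\le-\eta_0)\ge\eta_0$.
\end{lemma}

\begin{proof}
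Otherwise there is a sequence of counterexamples $c$ with $\eta_0\to0$. Sort their coordinates by decreasing absolute value and pad with zeros. Along a subsequence, $c_l\to\bar c_l$ for each $l$, $\one^\top c\to s$, and $\|c\|^2\to\|\bar c\|^2+v$ with $v\ge0$. We have $s^2\le\|\bar c\|^2+v$.

The coordinates beyond the first $L$ are uniformly $O(L^{-1/2})$. Applying the Lindeberg theorem to them and letting $L\to\infty$, we see that $c^\top x$ converges in law to
\[
S=\sqrt\rho\,s+\sum_l\bar c_l\big(x(l)-\sqrt\rho\big)+\sqrt{(1-\rho)v}\,g,
\]
where $g$ is an independent standard Gaussian. The choice of the sequence implies $S\ge0$ almost surely. No independent summand can then be unbounded below. Hence $v=0$ and, since the support is unbounded, $\bar c\ge0$.

The event $x(1)=\dots=x(L)=0$ has positive probability. The conditional mean of $S$ on it is $\sqrt\rho\,(s-\sum_{l\le L}\bar c_l)$. Thus $s\ge\|\bar c\|_1\ge\|\bar c\|\ge s$. Equality forces $\bar c=se_1$, and $|c|=1$ forces $s=1$. Since $v=0$, we conclude that $|c-e_1|\to0$, a contradiction.
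\end{proof}

Apply the VC bound to halfspaces. With high probability, every $c$ covered by Lemma~\ref{lem:pop} has $c^\top x_i\le-\eta_0$ for at least $\eta_0n/2$ rows. Then $\|[\hat Ac]_-\|\ge\eta_0^{3/2}/\sqrt2$. By \eqref{eq:D}, condition (A3) holds with $\eta=\eta_0^{3/2}/2$.

\subsection{Condition (A4)}

Put $b=1/(\theta\sqrt\rho)$, so that $b\,\E x\omega^\top=J-I$. We seek
\[
P=n^{-1/2}(bt\,\Omega+F)D^{-1},
\]
where $F$ has rows $f_i^\top$ and is supported on the support of $\Omega$. The identity $A^\top(A-P)=K$ is equivalent to
\begin{equation}\label{eq:target}
\frac1n\sum_ix_if_i^\top=\hat A^\top\hat A-DKD-\frac{bt}n\sum_ix_i\omega_i^\top .
\end{equation}
It suffices to solve \eqref{eq:target} with
\begin{equation}\label{eq:Fsmall}
\max_{i,l}|F_{il}|\le bt/2,\qquad\|FG^{-1/2}\|_2\le t\sqrt n .
\end{equation}
Indeed, \eqref{eq:D} and the bound on $\Omega$ then give (A4), with $\kappa_0$ independent of $t$.

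\emph{Step 1: Decomposing the target.} Let $\beta=\rho-t$, so that $K=(1-\beta)I+\beta J$. Since $2d_ld_{l'}=q_l+q_{l'}-(d_l-d_{l'})^2$, the right side of \eqref{eq:target} equals $n^{-1}\sum_i\Xi(x_i)+\Theta$. Here $\Theta_{ll'}=\frac\beta2(d_l-d_{l'})^2$ and
\begin{align*}
\Xi(x)={}&xx^\top-(1-\beta)\diag(x\odot x)-bt\,x\omega^\top\\
&-\tfrac\beta2\big((x\odot x)\one^\top+\one(x\odot x)^\top\big).
\end{align*}
Both $\Xi$ and $\Theta$ have zero diagonal, and $\E\,\Xi=G-K-t(J-I)=0$. From $\E(q_l-1)^4\le C/n^2$ we get $\E\|\Theta\|_F^2\le Ck^2/n^2$.

Split the rows into two halves. Let $\Delta_0$ be the contribution of the first half to $n^{-1}\sum_i\Xi(x_i)$. Center each summand of $\Xi$ separately. Apply Lemma~\ref{lem:sample} to $xx^\top$ and $x\omega^\top$. For the others, use $\|\diag(v)\|_G+\|v\one^\top\|_G\le C\|v\|$ and the variance of $x\odot x$. This gives
\begin{equation}\label{eq:Delta0}
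\E\|\Delta_0\|_G^2\le Ck\log^4n/n .
\end{equation}

\emph{Step 2: An unbiased correction.} Fix a matrix $\Delta$ with zero diagonal. Define the diagonal matrix $\Lambda$ and the matrix $H$ by
\[
\Lambda_{ll}=\frac{(G^{-1}\Delta)_{ll}}{(G^{-1})_{ll}},\qquad H=\theta^{-1}G^{-1}(\Delta-\Lambda).
\]
Then $H$ has zero diagonal. Also $|\Lambda_{ll}|\le\|\Delta\|_G$, because $(G^{-1})_{ll}\ge1$ and $|e_l|=1$. Consequently,
\begin{equation}\label{eq:H}
|Hc|\le C\|\Delta\|_G|c|\qquad\text{for all }c .
\end{equation}
Put $y=\omega\odot(H^\top x)$. Its $l$th coordinate is $\omega(l)h_l^\top x$, where $h_l=He_l$ and the two factors are independent. It follows that
\[
\E xy^\top=\Delta,\qquad\|y(l)\|_{\psi_2}\le C\|\Delta\|_G .
\]
With $\tilde\omega=\omega-\theta\one$ and $\tilde x=x-\sqrt\rho\,\one$,
\begin{align*}
c^\top y={}&\theta\,x^\top Hc+\sqrt\rho\sum_lc_l(\one^\top h_l)\tilde\omega(l)\\
&+\sum_{l\ne l'}c_lH_{l'l}\,\tilde\omega(l)\tilde x(l').
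\end{align*}
In the double sum, the term $(l,l')$ is correlated only with itself and with $(l',l)$. Each of the two sums thus has second moment at most $C\sum_lc_l^2|h_l|^2$. By \eqref{eq:H},
\[
\E(c^\top y)^2\le C\|\Delta\|_G^2|c|^2 .
\]
So Lemma~\ref{lem:sample} applies to $G^{-1/2}x$ and $G^{-1/2}y/\|\Delta\|_G$, after constant rescaling.

\emph{Step 3: Iterating on fresh rows.} Let $L=\lceil\log_2n\rceil$. Choose disjoint blocks $I_1,\dots,I_L$ of $n'=\lfloor n/(2L)\rfloor$ rows in the second half. For $j=1,\dots,L$, form $y_i$ for $i\in I_j$ by Step~2 with $\Delta=\Delta_{j-1}$. Set
\[
f_i=\frac n{n'}y_i\quad(i\in I_j),\qquad\Delta_j=\Delta_{j-1}-\frac1{n'}\sum_{i\in I_j}x_iy_i^\top .
\]
Each $\Delta_j$ has zero diagonal, and the rows in $I_j$ are independent of $\Delta_{j-1}$. Lemma~\ref{lem:sample} gives
\[
\E\|\Delta_j\|_G^2\le\frac{Ck\log^5n}n\,\E\|\Delta_{j-1}\|_G^2\le\tfrac14\E\|\Delta_{j-1}\|_G^2 .
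\]
Let $F^{(1)}$ hold these rows $f_i^\top$ and zeros elsewhere. Use the subgaussian bound on $y(l)$, Lemma~\ref{lem:sample} with both vectors equal to $G^{-1/2}y$, and \eqref{eq:Delta0}. Summing over the blocks,
\begin{align*}
\E\max_{i,l}|F^{(1)}_{il}|^2&\le CL^2\log n\sum_j\E\|\Delta_{j-1}\|_G^2\le\frac C{\log n},\\
\frac1n\E\|F^{(1)}G^{-1/2}\|_2^2&\le CL\sum_j\E\|\Delta_{j-1}\|_G^2\le\frac C{\log n}.
\end{align*}
Repeat the construction with the halves exchanged, obtaining $F^{(2)}$ and a remainder $\Delta'_L$.

\emph{Step 4: Removing the remainder.} The part of \eqref{eq:target} not produced by $F^{(1)}+F^{(2)}$ is $R=\Theta+\Delta_L+\Delta_L'$. It has zero diagonal. Since $\|G^{-1/2}M\|_F\le k\|M\|_G$ and $4^{-L}\le n^{-2}$,
\[
\E\|G^{-1/2}R\|_F^2\le Ck^2/n^2 .
\]
For each $l$, consider the convex set
\[
\Big\{\frac1n\sum_{i\in O_l}\phi_ix_i:\ \max_i|\phi_i|\le1\Big\}\subset e_l^\perp .
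\]
By \eqref{eq:l1}, its support function is at least $|c|/C$ on $e_l^\perp$. On the other hand, $c^\top Re_l\le|c|\,\|G^{-1/2}Re_l\|$. By separation, $Re_l$ has such a representation with $\max_i|\phi_i|\le C\|G^{-1/2}Re_l\|$. Use these coefficients as the $l$th column of $F^{(3)}$. Then both $\max_{i,l}|F^{(3)}_{il}|$ and $n^{-1/2}\|F^{(3)}G^{-1/2}\|_2$ are at most $C\|G^{-1/2}R\|_F$.

The matrix $F=F^{(1)}+F^{(2)}+F^{(3)}$ solves \eqref{eq:target} and has the required support. By Markov's inequality, it satisfies \eqref{eq:Fsmall} with high probability. This proves (A4) and the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

\subsection{The Construction}

Let $p=\lfloor(n-3)/2\rfloor\ge3$. Let $x_1<\dots<x_p$ be equally spaced from $-1$ to $1$, and put $v_p=p^{-1}\sum_ix_i^2\le1$. For $w=(w_0,w_1,w_2)\in\R^3$, define linear forms
\begin{gather*}
f_i(w)=\frac{w_1-x_iw_0}{\sqrt{2p}}\quad(1\le i\le p),\\
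g(w)=\Big(\frac{w_1+4w_0}{\sqrt2},\ \sqrt{1-v_p/2}\;w_0,\ w_2+2w_0\Big).
\end{gather*}
Write $Lw=(f(w),g(w))$. Expanding the squares gives
\begin{equation}\label{eq:gram}
\|Lw\|^2=5w_0^2+(w_1+2w_0)^2+(w_2+2w_0)^2=:w^\top Mw .
\end{equation}
Set
\[
a(w)=\big([f(w)]_+,\ [f(w)]_-,\ g(w)\big)\in\R^{2p+3}.
\]
Let $S(u^+,u^-,u^0)=(u^+-u^-,u^0)$, so that $Sa(w)=Lw$ and $\|a(w)\|=\|Lw\|$. If $n=2p+4$, add to $a(w)$ a zero coordinate that $S$ ignores.

Define $L'$, $b(w)$ and $S'$ in the same way, with $p'=\lfloor(m-3)/2\rfloor$ in place of $p$ and with $w_1,w_2$ exchanged. The right side of \eqref{eq:gram} is unchanged by this, so $L^\top L=L'^\top L'=M$.

Take $w_0=1$ and let $w_1,w_2$ be independent and uniform on $[-2,2]$. Then $a(w),b(w)\ge0$. Define
\[
Y=\E\,a(w)b(w)^\top,\qquad Z=S^\top LM^{-1}L'^\top S' .
\]
Call the row of $w_2+2w_0$ and the column of $w_1+2w_0$ \emph{special}. All other coordinates of $a(w)$ are independent of all other coordinates of $b(w)$. Deleting the special row and column therefore leaves a matrix of rank one, and $\rank_+(Y)\le3$. Since $SYS'^\top=L\,\E[ww^\top]L'^\top$ has rank three, both ranks of $Y$ equal three. The special row and column meet in the entry $4$, and $\|Y\|_F\le\E\,w^\top Mw<16$.

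\subsection{Proof of Part (i)}

The maps $M^{-1/2}L^\top$ and $M^{-1/2}L'^\top$ have orthonormal rows. For $u,v\ge0$,
\[
u^\top Zv\le\|Su\|\,\|S'v\|\le\|u\|\,\|v\|,
\]
so $Z$ is a certificate. Suppose that equality holds with $u,v\ne0$. Equality on the right forces $u^+\odot u^-=0$ and a zero padding coordinate, and likewise for $v$. Equality on the left forces $Su=Lw$ and $S'v=\alpha L'w$ for some $w\in\R^3$ and $\alpha>0$. Hence $u=a(w)$ and $v=\alpha b(w)$. Conversely, every nonnegative pair of this form gives equality.

By Carath\'eodory's theorem, $Y$ is a finite nonnegative combination of such equality terms. By \eqref{eq:weak}, $\nu_+(Y)=\langle Z,Y\rangle$. Every nonzero term of a minimum-norm factorization is therefore a multiple of $a(w)b(w)^\top$ for some $w\in\R^3$.

For $2\le i\le p-1$, let $\partial_iu=u^+_{i-1}-2u^+_i+u^+_{i+1}$. Define $\partial'_j$ on the columns in the same way. For any $w$, the function $x\mapsto[w_1-xw_0]_+$ has at most one kink. Thus $\partial_ia(w)\ne0$ for at most two indices $i$, and $\partial'_jb(w)\ne0$ for at most two indices $j$. Each component consequently contributes to at most four of the mixed differences $\partial_i\partial'_jY$.

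For the random $w$, the difference $\partial_ia(w)$ is nonnegative, and is positive when $x_{i-1}<w_1<x_{i+1}$. By independence,
\[
\partial_i\partial'_jY=\E[\partial_ia(w)]\,\E[\partial'_jb(w)]>0
\]
for all $(p-2)(p'-2)$ pairs $(i,j)$. The number of components is at least $(p-2)(p'-2)/4\ge r_0$.

\subsection{Proof of Parts (ii) and (iii)}

Multiply the hinge rows by $\sqrt{2p}$ and the hinge columns by $\sqrt{2p'}$. Outside the zero padding, the entries of $Y$ are then bounded below by a positive absolute constant, since the kinks lie in $[-1,1]$. The entries of $Z$ are bounded in absolute value by an absolute constant. Hence $X=Y+\mu Z\ge0$ for all $\mu\le\mu_0$, with $\mu_0$ absolute.

In the coordinates $(w_0,\,w_1+2w_0,\,w_2+2w_0)$, we have $M=\diag(5,1,1)$. The nonspecial row forms do not involve the third coordinate, and the nonspecial column forms do not involve the second. Deleting the special row and column of $Z$ thus leaves rank one. The corresponding submatrix of $X$ has rank at most two, hence nonnegative rank at most two \cite{cohenrothblum}. So $\rank_+(X)\le4$.

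For any $U,V\ge0$, inequality \eqref{eq:weak} gives
\[
F_\mu(U,V)\ge\tfrac12\|Y-UV^\top\|_F^2+\mu\langle Z,Y\rangle+\tfrac{\mu^2}2\|Z\|_F^2 .
\]
It follows that the minimizers of $F_\mu$ over all widths are exactly the minimum-norm factorizations of $Y$. Let $\varphi_r$ be the minimum of $F_\mu$ at width $r$, and $\varphi_\infty$ the minimum over all widths.

We claim that $\varphi_r=\varphi_{r-1}$ implies $\varphi_{r-1}=\varphi_\infty$. This is the usual zero-column argument \cite{bach,haeffele}. Under the hypothesis, some minimizer $(U,V)$ of width $r$ has a zero pair of columns. Put $R=X-UV^\top$. Filling that pair with $(\sqrt\epsilon\,u,\sqrt\epsilon\,v)$ for unit $u,v\ge0$ shows that $u^\top Rv\le\mu$. Scaling $(U,V)$ shows that
\[
\langle R,UV^\top\rangle=\tfrac\mu2\big(\|U\|_F^2+\|V\|_F^2\big).
\]
For a nonnegative factorization $(U',V')$ of any width, with product $Y'$, we obtain
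\begin{align*}
F_\mu(U',V')&\ge\tfrac12\|X-Y'\|_F^2+\langle R,Y'\rangle\\
&\ge\tfrac12\|R\|_F^2+\langle R,UV^\top\rangle=F_\mu(U,V).
\end{align*}
This proves the claim.

Let $r_1$ be the least number of terms in a minimum-norm factorization of $Y$, so that $r_0\le r_1\le nm$. By the claim, $\varphi_0>\varphi_1>\dots>\varphi_{r_1}=\varphi_\infty$. Given a width $r$, put $r'=\min(r,r_1)$ and take
\[
0\le\lambda<\frac{\varphi_{r'-1}-\varphi_{r'}}{2r'} .
\]
A point with fewer than $r'$ components has objective at least $\varphi_{r'-1}$, whereas the minimum of \eqref{eq:model} is at most $\varphi_{r'}+2\lambda r'$. Every global minimizer therefore has at least $r'$ components. For $r\le r_0$, this proves (ii).

For $r\ge nm$ we have $r'=r_1$. The counting term of a global minimizer is then at least $2\lambda r_1$, so its value of $F_\mu$ is $\varphi_\infty$. Its product is thus $Y$, which proves (iii). \hfill$\square$

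\end{document}
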